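# Robust Adaptive Learning MPC with a Sample Set Whose Size Is Independent of the Task Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning model predictive control (MPC) builds its terminal ingredients from stored samples, whose number grows with the task length and with the iterations. For the tube-based scheme of Petrenz, Köhler and Borrelli, with a strictly feasible steady-state tube, we prove that the sample set can be replaced by one whose size depends on neither. Recursive feasibility and robust constraint satisfaction are preserved exactly. The terminal set and cost are retained to relative accuracy $O(\varepsilon)$, and the average cost bound grows by a fraction $\nu$ of the largest stage cost. For fixed state dimension $n$, asymmetry and steady-state margin, $\varepsilon^{-(n+2)/2}$ samples suffice, up to a factor polylogarithmic in $1/\varepsilon$, $1/\nu$ and the time constant of the tube. The resulting terminal constraint is semidefinite, and we show that polyhedral terminal sets admit no such bound. The underlying theorem also applies to nominal systems: under symmetric convex constraints, every symmetric control invariant convex body has an invariant $\varepsilon$-approximation whose complexity depends only on $n$ and $\varepsilon$. These are existence results, and the offline effort is not bounded.

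## I. INTRODUCTION

In iterative tasks, a predictive controller can use earlier iterations to improve both its model and its terminal ingredients. Learning MPC takes the convex hull of stored states as terminal set and interpolates their cost-to-go [3], [4]. Its optimality at convergence is studied in [5]. Petrenz, Köhler and Borrelli [1] combine this idea with the robust adaptive MPC of [2] by storing predicted tubes. Their scheme needs only a short horizon, but it has one decision variable per sample, and they leave the selection of samples as an open issue.

The obstacle is invariance. Any convex body in $\mathbb R^d$ can be approximated using $O(\varepsilon^{-(d-1)/2})$ points [6]. However, a retained sample is safe only if its successor remains covered, and then also the successor of that one. Local safe sets [7] pass few samples to the optimizer, but they fetch the successors from memory, so the controller still holds trajectories as long as the task.

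Existing approximations of invariant sets face a related difficulty. The complexity of polyhedral and smoothed polyhedral sets depends on a contraction margin [8], and that of implicit sets grows with a horizon [9], [10]. Polynomial and piecewise quadratic support functions are used in [11], [12], and occupation measures give outer approximations in [13]. We know of no approximation bound for these classes that is uniform over all systems. The closest uniform result is the Kreiss matrix theorem [14], which gives an invariant ellipsoid for an autonomous system at the loss of a dimension-dependent factor. For switched systems, the usual classes of Lyapunov functions admit no complexity bound in terms of the dimension [15].

This paper makes the following contributions:

- We prove a uniform approximation theorem for invariant convex sets (Theorem 1). It needs no contraction margin and no controllability. Its exponent in $\varepsilon$ is within $1/2$ of the best possible one for sample-based sets.
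- We reduce any finite sample set of [1] to a size independent of the task length and the number of iterations, and establish the closed-loop guarantees (Theorem 2). The new samples are synthesized from the stored ones.
- We show that no selection rule for the convex safe set achieves this. On certain tasks of length $O(T)$, the horizon plus the number of samples must be of order at least $T^{n/(n+4)}$ (Theorem 3).

The sets we use are a variant of the Orlicz centroid bodies of [16]. Approximating a convex body by polynomials, without invariance, is classical [17]. The new step is to show that only $d+2$ such bodies are needed to make the approximation invariant, whatever the time scales of the system.

Section II states the problem and Section III describes the scheme. Section IV contains the main results, Section V the lower bound, and Section VI concludes. The main proofs are in the Appendix.

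*Notation:* For a compact convex set $\mathcal C$, the support function is $h_{\mathcal C}$ and the polar is $\mathcal C^\circ=\{c\mid h_{\mathcal C}(c)\le1\}$. The same notation is used for polars of unbounded sets. A convex body is a compact convex set with nonempty interior. The unit hypercube in $\mathbb R^p$ is $\mathbb B_p$. Constants $C_d,c_d>0$ depend only on $d$.

## II. PROBLEM STATEMENT

We consider the system
$$x_{t+1}=A_\theta x_t+B_\theta u_t+d_t,\qquad x_0=x_s,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and an unknown constant parameter $\theta=\theta^*$. The pair $(x_t,u_t)$ must stay in the compact set
$$\mathcal Z=\{(x,u)\mid F_jx+G_ju\le1,\ j=1,\dots,q\}.$$
The stage cost $\ell$ is a positive definite quadratic form.

**Assumption 1.** The disturbances lie in a compact polytope $\mathbb D$. The matrices are affine in $\theta$, so that $A_\theta x+B_\theta u=A_0x+B_0u+D(x,u)\theta$. An estimator, such as that of [2], supplies nested hypercubes $\bar\theta+\eta\mathbb B_p\subseteq\Theta_0$ that contain $\theta^*$.

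Given the samples collected so far, we seek time-invariant terminal ingredients that are safe and nearly as good as those built from all samples. Their size should not depend on how many samples there were or on how long the task lasts.

## III. ROBUST ADAPTIVE LEARNING MPC WITH A REDUCED SAMPLE SET

Sections III-A and III-B recall the tubes and the optimization problem of [1], [2]. Section III-C introduces the new terminal conditions, and Section III-D explains their use over the iterations.

### A. Polytopic tube and worst-case stage cost

Fix a feedback $K$ and a polytope $\mathcal P$ with the origin in its interior. Let $|\cdot|_{\mathcal P}$ be its gauge. The pair $(x,s)$ with $s\ge0$ represents the tube $x+s\mathcal P$. We write $(y,r)\preceq(x,s)$ if $|y-x|_{\mathcal P}\le s-r$.

For $\Theta=\bar\theta+\eta\mathbb B_p$, define
$$w_\eta(x,u)=\eta\max_{e\in\mathbb B_p}|D(x,u)e|_{\mathcal P},\qquad \bar d=\max_{d\in\mathbb D}|d|_{\mathcal P},\qquad c_j=\max_{x\in\mathcal P}(F_j+G_jK)x,$$
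$$\rho_\Theta=\max_{x\in\mathcal P}|(A_{\bar\theta}+B_{\bar\theta}K)x|_{\mathcal P}+\max_{x\in\mathcal P}w_\eta(x,Kx).$$
A step from $(x,s)$ to $(x^+,s^+)$ with input $u$ is *$\Theta$-admissible* if
$$s\ge0,\qquad F_jx+G_ju+c_js\le1\quad\forall j,\tag{1a}$$
$$|A_{\bar\theta}x+B_{\bar\theta}u-x^+|_{\mathcal P}+\rho_\Theta s+\bar d+w_\eta(x,u)\le s^+.\tag{1b}$$
These conditions are jointly convex.

The worst-case stage cost is $\ell_{\max}(x,s,u)=\ell(x,u)+L_{\rm cost}s$. The constant $L_{\rm cost}>0$ satisfies $\ell(y,u+K(y-x))\le\ell(x,u)+L_{\rm cost}|y-x|_{\mathcal P}$ whenever both pairs lie in $\mathcal Z$. The maximum of $\ell_{\max}$ subject to (1a) is denoted by $\bar\ell$.

**Lemma 1** (cf. [1], [2]). *Consider a $\Theta$-admissible step from $(x,s)$ to $(x^+,s^+)$.*

*(a) It is $\Theta'$-admissible for every hypercube $\Theta'\subseteq\Theta$, and $\rho_{\Theta'}\le\rho_\Theta$.*

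*(b) It stays admissible if the end is replaced by a larger tube. It also stays admissible, without increasing $\ell_{\max}$, if the start is replaced by a tube $(y,r)\preceq(x,s)$ and the input by $u+K(y-x)$.*

*(c) For all $\theta\in\Theta$ and $d\in\mathbb D$, it holds that $(A_\theta x+B_\theta u+d,0)\preceq(x^+,s^+)$.*

*Proof.* (a) We have $\|\bar\theta'-\bar\theta\|_\infty\le\eta-\eta'$. Moving the center therefore adds at most $w_{\eta-\eta'}$ to the gauge terms, which is what the reduction of $\eta$ saves.

(b) The first claim is the triangle inequality. For the second, moving the center adds at most $c_j(s-r)$, $\rho_\Theta(s-r)$ and $L_{\rm cost}(s-r)$ to (1a), (1b) and $\ell_{\max}$. Replacing $s$ by $r$ saves the same amounts.

(c) This follows from the triangle inequality and (1b). ∎

**Assumption 2.** It holds that $\rho_0:=\rho_{\Theta_0}<1$ and $s_\infty:=\bar d/(1-\rho_0)<s_f:=1/\max_jc_j$.

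Thus the steady-state tube $(0,s_\infty)$ is strictly feasible. Its stage cost is $\ell_s=L_{\rm cost}s_\infty$. We fix $\kappa_0\ge1$ such that
$$-\mathcal Z\subseteq\kappa_0\mathcal Z,\qquad-\mathcal P\subseteq\kappa_0\mathcal P,\qquad s_\infty\le(1-1/\kappa_0)s_f.\tag{2}$$
The set $s_f\mathcal P$ may be arbitrarily small compared with the state constraints, as it is for weak actuators and long tasks.

### B. MPC scheme

For a terminal cost $Q$ with values in $\mathbb R\cup\{\infty\}$ and a horizon $N\ge1$, the controller solves
$$V_N(x,\Theta,Q)=\min\ \sum_{k=0}^{N-1}\big(\ell_{\max}(x_k,s_k,u_k)-\ell_s\big)+Q(x_N,s_N)\tag{3}$$
over $\Theta$-admissible steps with $(x_0,s_0)=(x,0)$, and applies $u_0$. By Lemma 1(b), the exact tube propagation of [1] gives the same optimal value for the terminal costs below.

### C. Terminal conditions

A compact convex set $\mathcal E\subset\mathbb R^{n+2}$ defines the terminal cost
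$$Q_{\mathcal E}(x,s)=\min\{J\mid(y,r,J)\in\mathcal E,\ (x,s)\preceq(y,r)\},\qquad s\ge0.\tag{4}$$
Its domain is the terminal set. The scheme of [1] uses $\mathcal E=\operatorname{conv}\mathcal{SS}$, where $\mathcal{SS}$ contains the predicted tubes together with their cost-to-go.

We call $\mathcal{SS}$ *consistent* for $\Theta$ if every $(x,s,J)\in\mathcal{SS}$ has a $\Theta$-admissible step to some $(x^+,s^+,J^+)\in\operatorname{conv}\mathcal{SS}$ with
$$J^+\le J-\ell_{\max}(x,s,u)+\ell_s.\tag{5}$$
By convexity, the same then holds for all points of $\operatorname{conv}\mathcal{SS}$. The sample set of [1] is consistent for the latest hypercube by Lemma 1(a),(b). Indeed, each sample steps to the next one in its prediction, or to the convex combination chosen in the terminal constraint.

We keep the form (4), but restrict the weights of the convex combination. For $\kappa\ge1$ and the Chebyshev polynomial $T_g$, set $\varphi(y)=0$ for $y\le-4\kappa$ and
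$$\varphi(y)=\frac1{(1+4\kappa)^2}\int_{-4\kappa}^y(y-v)\,T_g\Big(\frac{2v+4\kappa-1}{1+4\kappa}\Big)^2dv\qquad\text{for }y\ge-4\kappa.\tag{6}$$
This function is nonnegative, convex and nondecreasing, with $\varphi(1)\le1/2$. On $[-4\kappa,\infty)$ it agrees with a convex polynomial of degree $2g+2$.

Let $\mu$ be a probability measure with weights $\omega_i$ on finitely many points $z_i\in\mathbb R^d$. Its *moment body* is
$$\mathcal M(\mu)=\Big\{\sum_i\lambda_iz_i\ \Big|\ \lambda\in U^\circ\Big\},\qquad U=\Big\{y\ \Big|\ \sum_i\omega_i\varphi(y_i)\le1\Big\}.$$
The set $U$ contains every $y\le\mathbf 1$, so $\lambda\in U^\circ$ implies $\lambda\ge0$ and $\sum_i\lambda_i\le1$. By the bipolar theorem,
$$\mathcal M(\mu)^\circ=\Big\{c\ \Big|\ \int\varphi(c^\top z)\,d\mu\le1\Big\}.\tag{7}$$
A *moment set* is the convex hull of at most $d+2$ moment bodies. Its *size* is the total number of points.

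### D. Offline and Online Algorithms

Between iterations, $\operatorname{conv}\mathcal{SS}$ is replaced by the translated moment set provided by Theorem 2. During an iteration, the controller updates $\Theta$ and solves (3). It needs no access to $\mathcal{SS}$.

The proof of Theorem 2 enlarges $\mathcal{SS}$ to a consistent set whose terminal cost is at most the reduced one. New predictions can therefore be appended to this enlarged set, as in [1], without losing consistency.

## IV. THEORETICAL ANALYSIS

Let $\mathcal G\subset\mathbb R^d\times\mathbb R^d$ be a set of allowed transitions. A set $\mathcal S$ is *$\mathcal G$-invariant* if every $z\in\mathcal S$ has some $z^+\in\mathcal S$ with $(z,z^+)\in\mathcal G$.

**Theorem 1.** *Let $\mathcal C\subset\mathbb R^d$ be a convex body and let $\mathcal G\subseteq\mathcal C\times\mathcal C$ be compact and convex. Suppose that $\mathcal C$ is $\mathcal G$-invariant and that*
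$$-\mathcal C\subseteq\kappa\mathcal C,\qquad-\mathcal G\subseteq\Gamma\mathcal G,\qquad1\le\kappa\le\Gamma.$$
*For every $\varepsilon\in(0,1/2]$ there is a $\mathcal G$-invariant moment set $\hat{\mathcal C}$, with points in $\mathcal C$, such that*
$$(1-\varepsilon)\mathcal C\subseteq\hat{\mathcal C}\subseteq\mathcal C.$$
*It uses $g\le C_d\sqrt{\kappa/\varepsilon}\,\log(\Gamma/\varepsilon)$ and has size at most $C_d(\kappa/\varepsilon)^{d/2}\log^d(\Gamma/\varepsilon)$. Its polar is defined by at most $d+2$ convex polynomial inequalities of degree at most $2g+2$.*

*Proof.* See Appendix B. ∎

The convex hull of the points and the origin contains $\hat{\mathcal C}$. If $\mathcal C$ is a ball, each point serves a cap of directions of radius $O(\sqrt\varepsilon)$. Hence $c_d\varepsilon^{-(d-1)/2}$ points are needed even without invariance.

Choosing $\mathcal G=\{(x,Ax+Bu)\mid(x,u)\in\mathcal Z\}\cap(\mathcal C\times\mathcal C)$ gives the following consequence.

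**Corollary 1.** *Let $A,B$ be arbitrary and let $\mathcal Z=-\mathcal Z$ be compact and convex. Let $\mathcal C=-\mathcal C\subset\mathbb R^n$ be a control invariant convex body and $\varepsilon\in(0,1/2]$. Then some control invariant convex set between $(1-\varepsilon)\mathcal C$ and $\mathcal C$ has a polar defined by at most $n+2$ convex polynomial inequalities of degree at most $C_n\varepsilon^{-1/2}\log(1/\varepsilon)$.*

We now return to the uncertain system.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1/2]$ and $\nu\in(0,1]$. Let $\mathcal{SS}=\{(x_i,s_i,J_i)\}$ be finite and consistent for $\Theta\subseteq\Theta_0$. Set $Q=Q_{\operatorname{conv}\mathcal{SS}}$ and*
$$\bar J=\max\{\max_i|J_i|,\ L_{\rm cost}s_f/(1-\rho_0)\}.$$
*There is a translated moment set of size at most*
$$C_n\Big(\frac{\kappa_0^4}{\varepsilon}\Big)^{(n+2)/2}\log^{n+2}\frac{\kappa_0}{\varepsilon\nu(1-\rho_0)}\tag{8}$$
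*whose terminal cost $\hat Q$ has the following properties.*

*(a) Every tube with $\hat Q(x,s)<\infty$ starts a $\Theta$-admissible step with*
$$\hat Q(x^+,s^+)\le\hat Q(x,s)-\ell_{\max}(x,s,u)+\ell_s+\nu\bar\ell.$$

*(b) For all $x$, $s\ge0$, $N\ge1$ and hypercubes $\Theta'\subseteq\Theta$,*
$$\hat Q\big((1-\varepsilon)x,(1-\varepsilon)s+\varepsilon s_\infty\big)\le(1-\varepsilon)Q(x,s)+2\varepsilon\bar J,$$
$$V_N\big((1-\varepsilon)x,\Theta',\hat Q\big)\le(1-\varepsilon)V_N(x,\Theta',Q)+2\varepsilon\bar J.$$

*(c) Suppose $V_N(x_s/(1-\varepsilon),\Theta,Q)<\infty$. Run (3) from $x_s$ with $\hat Q$ and with estimates contained in $\Theta$. For all disturbances, the problem is feasible at all times, $(x_t,u_t)\in\mathcal Z$, and*
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x_t,u_t)\le\ell_s+\nu\bar\ell.$$

*Proof.* See Appendix C. ∎

Parts (a) and (c) correspond to Proposition 1 and Theorem 1 of [1], with the additional term $\nu\bar\ell$. Part (b) holds on the whole learned region. It compares the two schemes for the same data and makes no claim about the convergence of later iterations.

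## V. AN ANALYTICAL EXAMPLE

The following example shows why the convex hull has to be abandoned. Let $n=2r$ and identify $\mathbb R^n$ with $\mathbb C^r$. For an integer $T$, let $b=\lfloor T^{1/(r+2)}\rfloor$ and consider the weakly actuated oscillators
$$x^j_{t+1}=e^{2\pi\mathrm i/b^j}x^j_t+u^j_t+d^j_t,\qquad j=1,\dots,r.$$
The parameters are known. In real coordinates, $\|u\|_\infty\le1/T$ and $\|d\|_\infty\le1/(10T)$. Each $x^j$ is confined to a fixed symmetric polygon lying between the discs of radii $1-1/(32r)$ and $1$. The task starts at $x_s^j=1-1/(16r)$.

Let $\mathcal P$ be the unit cube and $K=-A$. For large $T$, we have $\rho_0=0$, and (2) holds with $\kappa_0=2$. Take $\varepsilon=1/(64r)$. Reducing each radius by up to $1/(2T)$ per step gives an admissible initial trajectory from $x_s/(1-\varepsilon)$ that reaches the origin within $2T$ steps. For fixed $\nu$, Theorem 2 therefore yields a safe controller with $N=1$ whose size does not depend on $T$.

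**Theorem 3.** *In this example, consider a terminal set in which every tube starts an admissible step into the set, and for which (3) is feasible at $x_s$. Let $T$ be sufficiently large.*

*(a) If it is the domain of $Q_{\operatorname{conv}\mathcal{SS}}$ for any set $\mathcal{SS}$ of labeled tubes, then $N+|\mathcal{SS}|\ge c_nT^{n/(n+4)}$.*

*(b) If it is a projection of a polyhedron with $I$ inequalities, then $N+2^I\ge c_nT^{n/(n+4)}$.*

*Proof.* See Appendix D. ∎

The exponent tends to one as $n$ grows. In the worst case, the convex safe set thus saves little compared with a horizon that covers the whole task.

## VI. CONCLUSION

At a fixed relative accuracy, the terminal ingredients of robust adaptive learning MPC need not grow with the task length or the number of iterations. This is impossible with polyhedral terminal sets, and possible once the weights of the samples are restricted by a suitable convex constraint. Open issues are an efficient algorithm for the reduction and the removal of the logarithmic dependence on $\nu$ and $1-\rho_0$.

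## APPENDIX

### A. Computational Complexity

Let point $i$ belong to moment body $b(i)$. Since $\varphi(0)<1$, Lagrange duality shows that the moment set consists of the points $\sum_i\lambda_iz_i$ for which some $t_b\ge0$ and $e_i$ satisfy
$$\lambda\ge0,\qquad\sum_bt_b+\sum_ie_i\le1,\qquad e_i-\lambda_iy+t_{b(i)}\omega_i\varphi(y)\ge0\quad\forall y\ge-4\kappa.$$
The last condition states that a univariate polynomial is nonnegative on a half-line, which is a semidefinite constraint of order $O(g)$. Hence (3) is a convex program with one such constraint per retained sample.

### B. Proof of Theorem 1

The notation of this proof is local. By John's theorem applied to $\mathcal C\cap-\mathcal C$, we choose a Euclidean norm $|\cdot|$ whose unit ball satisfies $\mathbb B\subseteq\mathcal C\subseteq R\mathbb B$, with $R=\kappa\sqrt d$. Set
$$\alpha=\frac{\varepsilon}{8(d+2)},\qquad\beta=\frac\alpha{2R},\qquad\zeta=\frac{\beta^d}{4d}.$$
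We write $X\lesssim X'$ if $X\le(\Gamma/\varepsilon)^{C_d}X'$. Such factors will enter $g$ only through their logarithm.

An *$a$-trajectory* is a sequence with $(z_t,z_{t+1})\in a\mathcal G$ for all $t$. Every point of $\mathcal C$ starts a $1$-trajectory. Let $\|z\|_t$ denote the gauge of $\mathcal G\cap-\mathcal G$ at $(z_t,z_{t+1})$. We have $0\in\mathcal G$, and an $a$-trajectory satisfies $\|z\|_t\le a\Gamma$. Conversely, $\|z\|_t\le a$ implies $(z_t,z_{t+1})\in a\mathcal G$ and $|z_t|,|z_{t+1}|\le aR$.

**Part 1: Time scales.** A subspace $\mathcal V$ is *$(M,\tau)$-fading* if every $v\in\mathcal V$ starts a sequence with
$$\|v\|_t\le M|v|\,\frac{\tau}{\tau+t}\qquad\forall t\ge0.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. A time $t$ is *persistent* for $\mathcal V$ if there is a linear map $L$ on $\mathcal V^\perp$ such that
$$|\Pi z_t-L\Pi z_0|\le\zeta\quad\text{for every $2$-trajectory }z,\tag{9}$$
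$$\Pi\mathcal C\subseteq L\Pi\mathcal C+\alpha\mathbb B.\tag{10}$$
At such a time, no choice of trajectories can have shrunk $\mathcal C$ appreciably modulo $\mathcal V$. The time $t=0$ is always persistent.

**Lemma 2.** *Let $\mathcal V$ be $(M,\tau)$-fading with $M\ge1$. If $t\ge4R^2M\tau/\zeta$ is not persistent, then a strictly larger subspace is $(M',t)$-fading with $1\le M'\lesssim M^2$.*

*Proof.* Choose $1$-trajectories from an orthonormal basis of $\mathcal V^\perp$ and extend linearly. This assigns to each $x\in\mathcal V^\perp$ a sequence $z[x]$ that starts at $x$ and satisfies $\|z[x]\|_s\le\Gamma\sqrt d\,|x|$. Put $Lx=\Pi z[x]_t$, so that $\|L\|\lesssim1$. For this map, (9) or (10) fails.

In both cases we construct $x_0\ne0,x_1,x_2,\ldots\in\mathcal V^\perp$ and segments of $t$ steps. Segment $j$ leads from $x_j$ to $x_{j+1}+v_{j+1}$ with $v_{j+1}\in\mathcal V$, and along it
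$$\|\cdot\|_s\lesssim M(1-\zeta)^j|x_0|.\tag{11}$$

*Case 1: (9) fails for a $2$-trajectory $z$.* Let $v$ be the fading sequence from $z_0-\Pi z_0$. At time $t$ its norm is at most $2R^2M\tau/t\le\zeta/2$. Hence $w=z-z[\Pi z_0]-v$ satisfies
$$w_0=0,\qquad\|w\|_s\lesssim M,\qquad|\Pi w_t|\ge\zeta/2.$$
If $L$ is invertible, take $x_0=L^{-1}\Pi w_t$ and the segment $z[x_0]-w$. Then $|x_0|\ge\zeta/(2\|L\|)$, which gives (11). Otherwise take $0\ne x_0\in\ker L$ and the segment $z[x_0]$. Either segment ends in $\mathcal V$, and all later $x_j$ and segments are zero.

*Case 2: (9) holds and (10) fails.* By (9), $L\Pi\mathcal C\subseteq(1+\zeta)\Pi\mathcal C$. Some $y\in\Pi\mathcal C$ has distance greater than $\alpha$ from $L\Pi\mathcal C$. The subset $y+\beta(\Pi\mathcal C-y)$ of $\Pi\mathcal C$ is therefore disjoint from $L\Pi\mathcal C$. Comparing volumes in $\mathcal V^\perp$ gives
$$|\det L|\le(1+\zeta)^d-\beta^d\le1-2d\zeta.$$
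Thus $L$ has an eigenvalue with $|\lambda|\le1-\zeta$. Choose an eigenvector $\xi$ with $|\operatorname{Re}\xi|\ge|\operatorname{Im}\xi|$. The points $x_j=\operatorname{Re}(\lambda^j\xi)$ satisfy $Lx_j=x_{j+1}$ and $|x_j|\le2(1-\zeta)^j|x_0|$. The segments $z[x_j]$ satisfy (11).

Now run the segments one after another, and at each time $it$, $i\ge1$, add the fading sequence from $v_i$. By (11), $|v_i|\lesssim M(1-\zeta)^i|x_0|$. For $jt\le s<(j+1)t$, the resulting sequence satisfies
$$\|\cdot\|_s\lesssim M^2|x_0|\sum_{i=0}^j\frac{(1-\zeta)^i}{1+j-i}\le\frac{M^2|x_0|}{\zeta^2(j+1)}\le\frac{2M^2|x_0|}{\zeta^2}\,\frac t{t+s}.$$
Here we used $t\ge\tau$ and $(i+1)(1+j-i)\ge j+1$. Since $x_0\perp\mathcal V$, the subspace $\mathcal V+\mathbb Rx_0$ has the required property. ∎

Start from $\mathcal V_0=\{0\}$ and $M_0=\tau_0=1$. Given an $(M_i,\tau_i)$-fading subspace $\mathcal V_i$, put $\sigma_i=\lceil4R^2M_i\tau_i/\zeta\rceil$. Let $\tau_{i+1}$ be the first time $t\ge\sigma_i$ that is not persistent for $\mathcal V_i$, and obtain $\mathcal V_{i+1}$ from Lemma 2.

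Every time is persistent for $\mathbb R^d$. The process therefore stops at an index $r\le d$, with $\tau_{r+1}=\infty$. For all $i\le r$,
$$M_i\lesssim1,\qquad\sigma_i\lesssim\tau_i,\qquad\text{every }t\in[\sigma_i,\tau_{i+1})\text{ is persistent for }\mathcal V_i.\tag{12}$$

**Part 2: Two constructions.** The first reaches an invariant set quickly. The second makes a family of trajectories invariant.

**Lemma 3.** *Let $\mathcal S$ be convex and $a\mathcal G$-invariant, with $1\le a\le2$. If $\mathcal C\subseteq\mathcal S+\mathcal V_i$, then every $y\in\mathcal C$ starts an $(a+\alpha)$-trajectory that lies in $\mathcal S+\alpha\mathcal C$ at a common time $T\lesssim\tau_i$.*

*Proof.* Write $M=M_i$, $\tau=\tau_i$ and $J=\lceil(6RM/\alpha)^2\rceil$. Let $p$ be a $1$-trajectory from $y$. For $0\le j<J$, decompose $p_{j\tau}=s^j+v^j$ with $s^j\in\mathcal S\subseteq2\mathcal C$ and $v^j\in\mathcal V_i$. Then $|v^j|\le3R$.

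Let $z^j$ follow $p$ until time $j\tau$. Afterwards, let it be the sum of an $a$-trajectory in $\mathcal S$ from $s^j$ and the fading sequence from $v^j$. In the average of the $z^j$, the fading parts have at every time a total gauge of at most
$$\frac{3RM}J\sum_{l=1}^J\frac1l\le\frac{6RM}{\sqrt J}\le\alpha.$$
The remaining part of each transition lies in $a\mathcal G$ by convexity. At $T=J\tau$, the remaining part of the state lies in $\mathcal S$. ∎

Fix an $\alpha/2$-net $Y\subset\mathcal C$ of $\mathcal C$ with $|Y|\lesssim1$. Then $\mathcal C\subseteq(1+\alpha)\operatorname{conv}Y$.

Consider a finitely supported probability measure on $a\mathcal G$, with marginals $\mu$ and $\mu^+$. Using the same weights $\lambda$ in both coordinates shows that
$$\text{every }z\in\mathcal M(\mu)\text{ has some }z^+\in\mathcal M(\mu^+)\text{ with }(z,z^+)\in a\mathcal G.\tag{13}$$

**Lemma 4.** *Let $\mathcal S\ni0$ be compact, convex and $a\mathcal G$-invariant. For $y\in Y$, let $z^y$ be $a$-trajectories with $z^y_T\in\mathcal S$, where $T\ge1$. There is a probability measure $\mu$ on the points $z^y_t$, $t<T$, with all weights at least $1/(2T|Y|)$, such that $\operatorname{conv}(\mathcal S\cup\mathcal M(\mu))$ is $a\mathcal G$-invariant.*

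*Proof.* Let $\gamma=T/(T+1)$ and $\pi_t=(1-\gamma)\gamma^{T-1-t}/(1-\gamma^T)$. Give the transition $(z^y_t,z^y_{t+1})$ the weight $\pi_t/|Y|$. Since $1/e\le\gamma^T\le1/2$,
$$\pi_t\ge\frac1{2T},\qquad\pi_{t-1}=\gamma\pi_t,\qquad\pi_{T-1}\le2(1-\gamma).$$
For $c\in\mathcal S^\circ\cap\mathcal M(\mu)^\circ$, it follows that
$$\int\varphi(c^\top z)\,d\mu^+\le\gamma\int\varphi(c^\top z)\,d\mu+2(1-\gamma)\varphi(1)\le1.$$
By (7) and polarity, $\mathcal M(\mu^+)\subseteq\operatorname{conv}(\mathcal S\cup\mathcal M(\mu))$. Invariance follows from (13) and the convexity of $\mathcal G$. ∎

**Part 3: From the slowest scale to the fastest.** Put $W=\varphi(1+\alpha)$. We assume below that $W$ is large, and choose $g$ accordingly in Part 4. Define
$$\mathcal D_i=\{c\in\mathcal V_i^\perp\mid h_{\mathcal C}(c)=1+6\alpha\}.$$
Let $t$ be persistent for $\mathcal V_i$, and let $z^y$ be $2$-trajectories from the points $y\in Y$. For $c\in\mathcal V_i^\perp$, relations (9), (10) and $|c|\le h_{\mathcal C}(c)$ give
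$$h_{\mathcal C}(c)\le(1+\alpha)\max_yc^\top z^y_t+2\alpha h_{\mathcal C}(c).$$
Since $(1+6\alpha)(1-2\alpha)\ge(1+\alpha)^2$, we obtain
$$\max_y\varphi(c^\top z^y_t)\ge W\qquad\forall c\in\mathcal D_i.\tag{14}$$
We say that $\mu$ *covers level $i$* if $\int\varphi(c^\top z)\,d\mu>1$ for all $c\in\mathcal D_i$. By (7), this implies $\mathcal C\subseteq(1+6\alpha)\mathcal M(\mu)+\mathcal V_i$.

A *scaffold of factor $a\ge1$* is an $a\mathcal G$-invariant set that is the convex hull of $\frac a2\mathcal C$ and of moment bodies with points in $a\mathcal C$. Dilating a scaffold multiplies its factor. We prove the following statement for $i=r,\dots,0$.

> $(H_i)$ There is a scaffold with at most $r-i+1$ moment bodies and factor $a\le e^{8\alpha(r-i+1)}$. There are $a$-trajectories from all $y\in Y$ that stay in it from a time $T_i\lesssim\tau_i$ on.

All factors that occur are at most $e^{\varepsilon}<2$.

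We repeatedly use the following *completion*. Suppose a scaffold contains a moment body whose measure covers level $i$. Dilate it by $1+6\alpha$ to obtain $\mathcal S$, and apply Lemma 3. Because $\frac12\mathcal C\subseteq\mathcal S$, we have $\mathcal S+\alpha\mathcal C\subseteq(1+2\alpha)\mathcal S$. The trajectories thus enter the scaffold $(1+2\alpha)\mathcal S$ in time $\lesssim\tau_i$, are admissible for its factor, and can be continued inside it. The factor has grown by at most $e^{8\alpha}$.

*The case $i=r$.* Take $1$-trajectories from $Y$ and the uniform measure on their first $T$ transitions. The moments of degree at most $2g+2$ of its two marginals differ by $O(1/T)$. Along a subsequence $T\to\infty$, they converge. By compactness of $\mathcal G$ and Carathéodory's theorem, the limit is realized by a finitely supported measure on $\mathcal G$. Its marginals $\mu,\mu^+$ have equal moments up to that degree.

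For $c\in2\mathcal C^\circ$, the function $\varphi(c^\top z)$ is a polynomial on $\mathcal C$, so its integrals against $\mu$ and $\mu^+$ agree. By polarity, $\mathcal M(\mu^+)\subseteq\operatorname{conv}(\frac12\mathcal C\cup\mathcal M(\mu))$. By (13), this hull is a scaffold of factor $1$. By (12) and (14), $\mu$ covers level $r$ if $W>|Y|$. Completion gives $(H_r)$.

*From $i+1$ to $i$.* If $\tau_{i+1}\le2\sigma_i$, then $T_{i+1}\lesssim\tau_i$ and nothing needs to be done. Otherwise apply Lemma 4 with $T=\max\{T_{i+1},\tau_{i+1}\}$. At least $\tau_{i+1}/2$ times $t<T$ are persistent for $\mathcal V_i$. By (14), the new measure covers level $i$ if $W>4|Y|T/\tau_{i+1}$. Completion gives $(H_i)$.

Finally, apply Lemma 4 to $(H_0)$ with $T=T_0\lesssim1$. The time $t=0$ is persistent for $\mathcal V_0=\{0\}$, so the new measure covers level $0$ if $W>2|Y|T_0$. Dilating by $1+6\alpha$ gives a scaffold $\mathcal S\supseteq\mathcal C$, with at most $d+2$ moment bodies and factor $a\le e^\varepsilon$.

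**Part 4: Degree and size.** All thresholds imposed on $W$ are $\lesssim1$, with bounds that do not depend on $\varphi$. From (6),
$$W\ge\frac{\alpha^2}{8(1+4\kappa)^2}\,T_g\Big(1+\frac\alpha{1+4\kappa}\Big)^2,\qquad T_g(1+u)\ge\tfrac12(1+\sqrt u)^g.$$
Hence some $g\le C_d\sqrt{\kappa/\varepsilon}\log(\Gamma/\varepsilon)$ suffices.

Since $h_{\mathcal S}\ge h_{\mathcal C}>\frac a2h_{\mathcal C}$ away from the origin, the part $\frac a2\mathcal C$ of the scaffold is redundant. Therefore, with $\mu_b$ denoting its measures,
$$\mathcal S^\circ=\Big\{c\ \Big|\ \int\varphi(c^\top z)\,d\mu_b\le1\ \ \forall b\Big\}\subseteq\mathcal C^\circ.\tag{15}$$
By Carathéodory's theorem, each $\mu_b$ can be replaced by a measure on at most $\binom{2g+2+d}d$ of its points, with the same moments up to degree $2g+2$.

For $c\in2\mathcal C^\circ$ and $z\in2\mathcal C$, we have $c^\top z\ge-4\kappa$. The replacement thus leaves the set (15) unchanged within $2\mathcal C^\circ$. The new set is convex and contains the origin, and its part within $2\mathcal C^\circ$ lies in $\mathcal C^\circ$. It therefore has no further points, so $\mathcal S$ is *exactly* unchanged. The same argument allows us to replace $\varphi$ in (15) by its convex polynomial branch.

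The set $\hat{\mathcal C}=\mathcal S/a$ has all the stated properties, because $1/a\ge1-\varepsilon$. ∎

### C. Proof of Theorem 2

By (1a) and (2), every tube that starts an admissible step has $s\le(1+\kappa_0)s_f$.

**Part 1: Mirrored samples.** Let $b=1/(3\kappa_0^2)$ and $a=b/\kappa_0$. Add to $\mathcal{SS}$ its image under
$$(x,s,J)\mapsto\big(-ax,\ (1-b)s_\infty+bs,\ bJ\big).$$
With the input $-au$, this map preserves admissible steps and (5):

- The left side of (1a) is at most $b+(1-1/\kappa_0)+b(1+\kappa_0)\le1$.
- We have $|-ae|_{\mathcal P}\le b|e|_{\mathcal P}$ and $w_\eta(-ax,-au)\le b\,w_\eta(x,u)$. Together with $\rho_\Theta s_\infty+\bar d\le s_\infty$, these give (1b).
- The new value of $\ell_{\max}-\ell_s$ is at most $b$ times the old one.

Also add the two points $\big(0,s,L_{\rm cost}(s-s_\infty)/(1-\rho_0)\big)$ with $s\in\{s_\infty,s_f\}$. They satisfy (5) with $u=0$ and $s^+-s_\infty=\rho_0(s-s_\infty)$.

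The enlarged set is consistent. Let $\mathcal E$ be its convex hull. Its points satisfy $|J|\le\bar J$, and the set $X$ of their centers satisfies $-aX\subseteq X$.

**Part 2: The sets $\mathcal C$ and $\mathcal G$.** Let $\mathcal C$ consist of all $(x,s,J)$ with $s\ge-s_f$ and $J\le3\bar J$ for which some $(y,r,J')\in\mathcal E$ satisfies $(x,s)\preceq(y,r)$ and $J'\le J$. Negative values of $s$ serve only as auxiliary coordinates.

Let $\mathcal G$ consist of the pairs $\big((x,s,J),(x^+,s^+,J^+)\big)\in\mathcal C\times\mathcal C$ with $|J^+-J|\le\bar\ell$ that have a *witness*. A witness is a $\Theta$-admissible step with input $u$ from some $(y,r)\succeq(x,s)$ to $(x^+,s^+)$ such that
$$J^+\le J-\ell_{\max}(y,r,u)+\ell_s+\nu\bar\ell.\tag{16}$$
Both sets are compact and convex. Moreover, $\mathcal C$ is $\mathcal G$-invariant. To see this, take the step (5) of the point $(y,r,J')\in\mathcal E$, and raise the label of its successor to $J-\bar\ell$ if it is lower.

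Set
$$s_o=s_\infty+\frac{\nu s_f}{4\kappa_0},\qquad o=(0,s_o,2\bar J),\qquad\kappa=11\kappa_0^4,\qquad\Gamma=\frac{80\kappa_0^4}{\nu(1-\rho_0)}.$$
The point $o$ is interior to $\mathcal C$. We verify the hypotheses of Theorem 1 with $o$ as origin. In both definitions above,
$$|y-x|_{\mathcal P}\le3\kappa_0^2s_f,\qquad-2s_f\le s-s_o\le2\kappa_0s_f.\tag{17}$$

*Asymmetry of $\mathcal C$.* For $z\in\mathcal C$, the point $o-(z-o)/\kappa$ has center $-x/\kappa$, radius in $[-s_f,\ s_o+2s_f/\kappa]$, and label in $[\bar J,3\bar J]$. Combine a tube of $\mathcal E$ centered at $-ay$ with the tube $(0,s_f)$. This gives a tube of $\mathcal E$ centered at $-y/\kappa$, of radius at least $(1-3\kappa_0^3/\kappa)s_f$. It contains the mirrored tube by (17), because $s_o\le(1-\frac3{4\kappa_0})s_f$ and $8\kappa_0^3/\kappa\le\frac3{4\kappa_0}$. Hence the mirrored point lies in $\mathcal C$.

*Asymmetry of $\mathcal G$.* Apply $z\mapsto o-(z-o)/\Gamma$ to both points of a pair in $\mathcal G$. The images lie in $\mathcal C$, and their labels differ by at most $\bar\ell/\Gamma$. Put
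$$\delta=(1-\rho_0)(s_o-s_\infty)/4=5\kappa_0^2s_f/\Gamma.$$
The tube $(-y/\Gamma,\ s_o+\delta)$ with input $-u/\Gamma$ is a witness:

- It contains the first mirrored tube, by (17).
- The left side of (1a) is at most $\kappa_0/\Gamma+1-\frac{11}{16\kappa_0}\le1$.
- The left side of (1b) is at most $\kappa_0s^+/\Gamma+s_o-3\delta\le s_o-2\delta$, while the second mirrored radius is at least $s_o-\delta$.
- Its value of $\ell_{\max}-\ell_s$ is at most $\bar\ell/\Gamma+\frac5{16}\nu\bar\ell$, since $L_{\rm cost}s_f\le\bar\ell$. This gives (16).

Theorem 1 with $d=n+2$ yields a $\mathcal G$-invariant translated moment set $\hat{\mathcal C}$ of size (8), with
$$(1-\varepsilon)\mathcal C+\varepsilon o\subseteq\hat{\mathcal C}\subseteq\mathcal C.\tag{18}$$
Set $\hat Q=Q_{\hat{\mathcal C}}$.

**Part 3: Properties (a)–(c).** For (a), take the minimizer in (4), its successor in $\hat{\mathcal C}$, and a witness. Lemma 1(b) turns the witness into a step from $(x,s)$, and (16) gives the inequality.

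The first inequality in (b) follows from (18) and $s_o\ge s_\infty$. For the second, combine an optimal plan for $Q$, with weight $1-\varepsilon$, and the constant plan $(0,s_\infty)$, with weight $\varepsilon$. Then shrink the first tube to radius zero by Lemma 1(b).

For (c), initial feasibility follows from (b) and Lemma 1(a). Given an optimal plan at time $t$, drop its first step and append the step from (a). By Lemma 1(c), the first remaining tube contains $x_{t+1}$. By Lemma 1(a),(b), we obtain a feasible plan from $(x_{t+1},0)$ for the updated hypercube. The optimal values $V_t$ therefore satisfy
$$V_{t+1}\le V_t-\ell(x_t,u_t)+\ell_s+\nu\bar\ell.$$
The constraints hold by (1a). Summing over $t$ and using $V_t\ge-N\ell_s-\bar J$ proves the average bound. ∎

### D. Proof of Theorem 3

Constants $c,C$ depend only on $n$. Let $X$ be the polytope of centers of the tubes in the terminal set. In case (a), $X=\operatorname{conv}\bigcup_i(x_i+s_i\mathcal P)$ has at most $2^n|\mathcal{SS}|$ vertices. In case (b), it has at most $2^I$ vertices, since their preimages are distinct faces of the polyhedron (cf. [18]). It suffices to show that $X$ has at least $cb^r$ vertices whenever $N\le cT$.

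The tightened input constraints force $s\le1/T$. By (1), each $x\in X$ therefore has a successor in $X$ within distance $C/T$ of $Ax$. The same estimate holds along the plan from $x_s$. Since $A$ is an isometry, these errors add up at most linearly.

Let $x^*$ maximize $f(x)=\sum_j|x^j|$ over $X$. Feasibility at $x_s$ with $N\le cT$ gives $f(x^*)\ge r-1/8$.

Write $t<b^r$ in base $b$. Its $j$-th digit determines the angle $2\pi t/b^j$ modulo $2\pi$ to within $2\pi/b$. Hence, for any phases $\vartheta\in[0,2\pi)^r$, some $A^tx^*$ with $t<b^r$ has all its phases within $2\pi/b$ of $\vartheta$. The set $X$ contains a point within $Cb^r/T\le Cb^{-2}$ of $A^tx^*$. Consequently, some vertex $v$ of $X$ satisfies
$$\sum_j|v^j|\cos(\vartheta_j-\arg v^j)\ge f(x^*)-Cb^{-2}\ge f(v)-Cb^{-2}.$$
For large $T$, the first inequality and $|v^j|\le1$ imply $|v^j|\ge3/4$ for all $j$. The second then shows that all phases of $v$ lie within $C/b$ of $\vartheta$. Covering all $\vartheta$ in this way requires at least $cb^r$ vertices, and $b^r\ge cT^{n/(n+4)}$. ∎
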